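\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\title{Thompson Sampling for 1-Dimensional Exponential Families:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Korda, Kaufmann and Munos states that Thompson Sampling with the Jeffreys prior is asymptotically optimal in every $1$-dimensional exponential family. We give a short regret analysis based on two elementary likelihood-ratio estimates. It applies to all of these families and needs no special property of the Jeffreys prior. It also shows that the original statement needs a correction, as it is false for Gamma (including exponential), Weibull and Pareto rewards. We prove the statement for exactly those families in which it is true, and characterise them by a condition on the posterior after one observation. The condition holds for Bernoulli, Poisson and Gaussian rewards. It holds in every family if the prior is proper with a positive continuous density.
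\end{abstract}

\section{Introduction}
\label{sec:intro}

In a $K$-armed bandit problem, an agent picks an arm $a_t\in\{1,\dots,K\}$ in each round $t$ and receives a reward drawn from that arm's distribution. We consider parametric models, in which arm $a$ has density $p(\cdot\mid\theta_a)$ and mean $\mu(\theta_a)$ for an unknown real number $\theta_a$. Label the arms so that arm $1$ has the largest mean; ties are allowed. Write $\Delta_a=\mu(\theta_1)-\mu(\theta_a)$, and let $N_a(T)$ count the draws of arm $a$ in the first $T$ rounds. The regret is
\[
\cR(T)=\sum_{a}\Delta_a\,\E[N_a(T)].
\]
An algorithm is \emph{asymptotically optimal} if it meets the lower bound of Lai and Robbins \cite{LR}, that is, if
\begin{equation}\label{eq:opt}
\lim_{T\to\infty}\frac{\cR(T)}{\ln T}=c^*:=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\KL(\theta_a,\theta_1)},
\end{equation}
where $\KL$ denotes the Kullback-Leibler divergence.

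\paragraph{Thompson Sampling} We study the rule of Thompson \cite{Thompson} in the form given in \cite[Algorithm 1]{KKM}, and call it TS. Each parameter receives the same prior $\pi$, and rounds $1,\dots,K$ are used to draw each arm once. In every later round, TS takes independent samples $\theta_{a,t}$ from the $K$ current posteriors and draws the arm with the largest $\mu(\theta_{a,t})$.

\paragraph{Our Contributions} The main theorem of Korda, Kaufmann and Munos \cite{KKM} asserts \eqref{eq:opt} for TS with the Jeffreys prior in any $1$-dimensional canonical exponential family. It cannot be proved in that generality. With some improper priors, one unlucky reward can keep the best arm out of play for long enough to change the limit. To measure this effect, let $\pi(u>x\mid Y)$ be the posterior probability that the parameter exceeds $x$ after a single reward $Y$, and put
\[
W_T(x,\theta)=\E_{Y\sim p(\cdot\mid\theta)}\left[\min\left\{T,\ \frac{1}{\pi(u>x\mid Y)}\right\}\right].
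\]

\begin{theorem}\label{thm:main}
Consider a $1$-dimensional canonical exponential family with parameter space $\Theta$. Let $\pi$ be its Jeffreys prior, or any other prior allowed in Section \ref{sec:prelims}.
\begin{enumerate}
\item[(i)] TS satisfies \eqref{eq:opt} in every bandit model from the family if and only if
\begin{equation}\label{eq:cond}
W_T(x,\theta)=o(\ln T)\qquad\text{for all $x<\theta$ in $\Theta$.}
\end{equation}
\item[(ii)] Condition \eqref{eq:cond} holds if $\pi(\{u\le x\})<\infty$ for all $x\in\Theta$. This covers proper priors and the Jeffreys priors of the Bernoulli and Poisson families. The condition also holds for the Jeffreys prior of the Gaussian family with known variance.
\item[(iii)] Let $\pi$ be the Jeffreys prior of the Gamma or Weibull family with known shape, or of the Pareto family with known minimum. Then $\liminf_T\cR(T)/\ln T>c^*$ in every two-armed model with distinct means.
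\end{enumerate}
\end{theorem}

The ``if'' part of (i) is thus the theorem of \cite{KKM} in every family for which that theorem is true. The original argument needs to show that the best arm is drawn at least $t^b$ times by round $t$. For this it uses the Bernstein-von Mises theorem and an induction over ``saturated'' arms imported from \cite{KKM12}. We replace all of this by one observation. A log-concave likelihood is bounded below on an interval by the smaller of its two endpoint values, so the posterior odds are bounded by likelihood ratios, whose expectations are explicit. We also do without the shrinking KL balls and the ``likely observations'' of \cite{KKM}. The only bandit result we quote is the Lai-Robbins lower bound.

\paragraph{Related Work} The reduction of the regret to the posterior odds of the best arm is due to Agrawal and Goyal \cite{AG}; see also \cite[Theorem 36.2]{LS}. We reprove it in Section \ref{sec:result}. The difficulty in using it lies in bounding the expected odds, which is usually done with tail estimates specific to Beta or Gaussian posteriors. Later analyses of more general families change the algorithm. Jin et al.\ \cite{Jin} replace the posterior by a distribution with explicit tails and assume bounded variances. Baudry, Suzuki and Honda \cite{BSH} modify the selection rule and restrict the means to a bounded range. The posterior is rescaled in \cite{Maz} and tempered in \cite{Jai}. Here the algorithm is left unchanged.

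From \cite{KKM} we take the idea of spending one observation to make the prior proper, and our Lemma \ref{lem:tail} is a simplified form of their posterior concentration bound. Lemma \ref{lem:odds} is related to the fact, used by Liu and Li \cite{LL} for discrete priors, that the inverse posterior mass of the true parameter is a martingale. The mechanism behind part (iii) was found in two-parameter models by Honda and Takemura \cite{HT} and by Lee et al.\ \cite{Lee}. We know of no earlier observation that it refutes the one-parameter theorem.

\paragraph{Paper Structure} Section \ref{sec:prelims} fixes the setting. Section \ref{sec:result} derives a regret bound, and with it the ``if'' part of Theorem \ref{thm:main}(i), from two lemmas. Section \ref{sec:proofs} proves these lemmas and part (ii). The negative results are in Appendix \ref{sec:neg} and are not used in the optimality proof.

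\section{Exponential Families and Their Priors}
\label{sec:prelims}

The rewards have densities
\[
p(y\mid\theta)=A(y)\exp\big(\theta s(y)-F(\theta)\big),\qquad\theta\in\Theta,
\]
with respect to a fixed measure, where $\Theta$ is an open interval. As in \cite{KKM}, $F$ is twice continuously differentiable, with $F'(\theta)=\E_\theta[s(Y)]$ and $F''>0$, and the mean $\mu$ is finite, continuous and strictly increasing. TS therefore draws the arm with the largest sample $\theta_{a,t}$.

\paragraph{KL-divergence and Likelihood Ratios} We have
\[
\KL(z,u)=F(u)-F(z)-F'(z)(u-z).
\]
This is continuous in $(z,u)$ and increases as $u$ moves away from $z$ on either side. For observations $Y_1,\dots,Y_n$, write $S_n=\sum_{i\le n}s(Y_i)$ and $L_n(u)=\prod_{i\le n}p(Y_i\mid u)$. The function $\ln L_n$ is concave, and
\begin{equation}\label{eq:LR}
\frac{L_n(u)}{L_n(z)}=\exp\Big((u-z)\big(S_n-nF'(z)\big)-n\KL(z,u)\Big).
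\end{equation}

\paragraph{Priors and Posteriors} The Jeffreys prior is $\pi(du)=\sqrt{F''(u)}\,du$. It may have infinite mass, in which case we assume, as \cite{KKM} does, that one observation makes it proper:
\[
\int_\Theta p(Y\mid u)\,\pi(du)<\infty\quad\text{almost surely.}
\]
Without this assumption the algorithm is undefined. We allow any prior that satisfies it and has a positive continuous density on $\Theta$. The posterior after $n\ge1$ observations is $\Pi_n(du)\propto L_n(u)\pi(du)$. For a measure $Q$ on $\Theta$ we abbreviate $Q(\{u\in\Theta:u\le x\})$ to $Q(u\le x)$, and similarly for other inequalities.

\paragraph{The Lower Bound} Call an algorithm \emph{uniformly efficient} if $\cR(T)=o(T^\alpha)$ for every $\alpha>0$ in every $K$-armed model from the family. Lai and Robbins \cite[Theorem 2]{LR} proved that such an algorithm satisfies, for every suboptimal arm $a$ and every $\epsilon>0$,
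\begin{equation}\label{eq:lower}
\P\left(N_a(T)\ge\frac{(1-\epsilon)\ln T}{\KL(\theta_a,\theta_1)}\right)\longrightarrow1 .
\end{equation}
In particular, $\liminf_T\cR(T)/\ln T\ge c^*$.

\section{The Regret Bound and Its Proof}
\label{sec:result}

The next bound holds for every family and prior of Section \ref{sec:prelims}, whether or not \eqref{eq:cond} is satisfied. It has the form of the regret bound in \cite{KKM}, except that the additive term depends on the first reward $Y_{1,1}$ of the best arm.

\begin{theorem}[\textbf{Regret Bound}]\label{thm:regret}
For every bandit model and every $\epsilon>0$, there are $v<\theta_1$ in $\Theta$ and $C<\infty$ such that, for every suboptimal arm $a$ and every $T\ge1$, almost surely
\[
\E[N_a(T)\mid Y_{1,1}]\le\frac{(1+\epsilon)\ln T}{\KL(\theta_a,\theta_1)}+C\min\left\{T,\ \frac1{\pi(u>v\mid Y_{1,1})}\right\}.
\]
Consequently $\cR(T)\le(1+\epsilon)\,c^*\ln T+C\big(\sum_a\Delta_a\big)W_T(v,\theta_1)$.
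\end{theorem}

Under \eqref{eq:cond}, the last term is at most $\epsilon c^*\ln T$ plus a constant. As $\epsilon$ is arbitrary, we recover the finite-time bound of \cite{KKM}, and $\limsup_T\cR(T)/\ln T\le c^*$ in every model. TS is then uniformly efficient, so \eqref{eq:lower} gives \eqref{eq:opt}. This is the ``if'' part of Theorem \ref{thm:main}(i). We now prove Theorem \ref{thm:regret}.

\paragraph{Step 0: Notation} Generate in advance independent i.i.d.\ sequences $(Y_{a,n})_{n\ge1}$, where $Y_{a,n}$ is the reward of the $n$-th draw of arm $a$. Let $S_{a,n}$ and $\Pi_{a,n}$ be the statistic and the posterior built from the first $n$ terms. Let $\cH_{t-1}$ be the history before round $t$, and put $N_{a,t}=N_a(t-1)$.

By continuity of $\KL$, we can choose $x<\theta_1$ close to $\theta_1$, and then $z_a\in(\theta_a,x)$ close to $\theta_a$ for each suboptimal arm $a$, so that
\begin{equation}\label{eq:kappa}
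\kappa_a:=\KL(z_a,x)-\KL(z_a,\theta_a)\ge\frac{\KL(\theta_a,\theta_1)}{1+\epsilon}.
\end{equation}
Fix any $v\in(x,\theta_1)$.

\paragraph{Step 1: Two Posterior Estimates} Both lemmas concern a single i.i.d.\ sequence $Y_1,Y_2,\dots$ with density $p(\cdot\mid\theta)$, and their constants are deterministic. We apply the first to the best arm and the second to a suboptimal arm.

\begin{lemma}[\textbf{Posterior Odds}]\label{lem:odds}
Let $x<v<\theta$ be points of $\Theta$, and let $O_n=\Pi_n(u\le x)/\Pi_n(u>x)$. There is $C_1<\infty$ such that, almost surely,
\[
\sum_{n\ge1}\E[O_n\mid Y_1]\le\frac{C_1}{\Pi_1(u>v)}.
\]
\end{lemma}

\begin{lemma}[\textbf{Posterior Tail}]\label{lem:tail}
Let $\theta<z<x$ be points of $\Theta$, and let $\kappa=\KL(z,x)-\KL(z,\theta)$. There is $C_2<\infty$ such that, for all $n\ge1$,
\[
\Pi_n(u>x)\le C_2e^{-n\kappa}\quad\text{on the event }\{S_n\le nF'(z)\}.
\]
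This event fails with probability at most $e^{-n\KL(z,\theta)}$.
\end{lemma}

\paragraph{Step 2: Decomposition} Fix a suboptimal arm $a$. Call $n\ge1$ \emph{good} if $n\ge(\ln T)/\kappa_a$ and $S_{a,n}\le nF'(z_a)$. When arm $a$ is drawn in a round $t>K$, its sample is the largest. So at least one of the following events occurs:
\begin{align*}
A_t&=\{\theta_{b,t}\le x\text{ for all arms }b\},\\
B_t&=\{a_t=a,\ N_{a,t}\text{ is not good}\},\\
D_t&=\{\theta_{a,t}>x,\ N_{a,t}\text{ is good}\}.
\end{align*}

\paragraph{Step 3: Counting the Three Events} We bound the expected number of occurrences of each event in rounds $K<t\le T$, given $Y_{1,1}$. In these rounds $Y_{1,1}$ is part of $\cH_{t-1}$.

Let $O_n$ be the odds of Lemma \ref{lem:odds} for arm $1$. The samples are independent given $\cH_{t-1}$, so
\begin{align*}
\P(A_t\mid\cH_{t-1})&=O_{N_{1,t}}\,\P(\theta_{1,t}>x,\ \theta_{b,t}\le x\text{ for all }b\ne1\mid\cH_{t-1})\\
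&\le O_{N_{1,t}}\,\P(a_t=1\mid\cH_{t-1}).
\end{align*}
Each draw of arm $1$ increases $N_{1,t}$, and therefore $\sum_{t>K}O_{N_{1,t}}\mathbf 1\{a_t=1\}\le\sum_{n\ge1}O_n$. By Lemma \ref{lem:odds}, the events $A_t$ contribute at most $C_1/\Pi_{1,1}(u>v)$. They also contribute at most $T$.

Likewise, each $n$ that is not good accounts for at most one $B_t$. The rewards of arm $a$ are independent of $Y_{1,1}$, so by Lemma \ref{lem:tail} the events $B_t$ contribute at most $(\ln T)/\kappa_a+\sum_{n\ge1}e^{-n\KL(z_a,\theta_a)}$.

Finally, Lemma \ref{lem:tail} gives $\P(D_t\mid\cH_{t-1})\le C_2/T$, so the events $D_t$ contribute at most $C_2$.

Adding the initial draw, we obtain
\[
\E[N_a(T)\mid Y_{1,1}]\le\frac{\ln T}{\kappa_a}+1+C_2+\frac1{e^{\KL(z_a,\theta_a)}-1}+\min\left\{T,\frac{C_1}{\Pi_{1,1}(u>v)}\right\}.
\]
Now apply \eqref{eq:kappa}. The constants can be absorbed into $C$, because the minimum in the statement of the theorem is at least $1$. \qed

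\section{Posterior Estimates: Proofs of Lemmas \ref{lem:odds} and \ref{lem:tail}}
\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:odds}]
Fix $w\in(v,\theta)$ and let $I=[v,w]$.

\smallskip\noindent\textbf{Step 1: The mean of a likelihood ratio.} For $c\in\{v,w\}$ and $u\le c$ in $\Theta$, the point $u+\theta-c$ lies in $(u,\theta]\subset\Theta$, and
\[
\rho_c(u):=\E_\theta\left[\frac{p(Y\mid u)}{p(Y\mid c)}\right]=\exp\big(F(u+\theta-c)-F(u)-F(\theta)+F(c)\big).
\]
Since $F'$ is strictly increasing, so is $\rho_c$. Moreover $\rho_c(c)=1$. Hence, for all $u\le x$,
\[
\rho_c(u)\le\rho:=\max\{\rho_v(x),\rho_w(x)\}<1 .
\]

\smallskip\noindent\textbf{Step 2: Bounding the odds.} Let $Q$ be a fixed prior with $0<Q(I)<\infty$, and let $L$ be the likelihood of $m\ge0$ independent observations from $p(\cdot\mid\theta)$. By concavity of $\ln L$, we have $L\ge\min\{L(v),L(w)\}$ on $I$. Therefore
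\[
\frac{\int_{u\le x}L\,dQ}{\int_{u>x}L\,dQ}\le\frac1{Q(I)}\int_{u\le x}\left(\frac{L(u)}{L(v)}+\frac{L(u)}{L(w)}\right)Q(du).
\]
Taking expectations gives
\begin{equation}\label{eq:odds}
\E\left[\frac{\int_{u\le x}L\,dQ}{\int_{u>x}L\,dQ}\right]\le\frac1{Q(I)}\int_{u\le x}\big(\rho_v(u)^m+\rho_w(u)^m\big)\,Q(du).
\end{equation}
Condition on $Y_1$, apply \eqref{eq:odds} to $Q=\Pi_1$ and the observations $Y_2,\dots,Y_n$, and sum over $n$:
\begin{equation}\label{eq:sum}
\sum_{n\ge1}\E[O_n\mid Y_1]\le\frac{2}{1-\rho}\cdot\frac{\Pi_1(u\le x)}{\Pi_1(I)}.
\end{equation}

\smallskip\noindent\textbf{Step 3: Removing the interval.} Fix one observation $y_0$ whose posterior $P=\pi(\cdot\mid y_0)$ is proper. Then $\Pi_1(du)\propto e^{\delta u}P(du)$, where $\delta=s(Y_1)-s(y_0)$. The weight $e^{\delta u}$ is monotone in $u$, so
\[
\frac{\Pi_1(u\le x)}{\Pi_1(I)}\le\frac{P(u\le x)}{P(I)}\quad\text{if }\delta\ge0,
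\qquad
\frac{\Pi_1(u\ge v)}{\Pi_1(I)}\le\frac{P(u\ge v)}{P(I)}\quad\text{if }\delta\le0 .
\]
In either case $\Pi_1(u\le x)\,\Pi_1(u>v)/\Pi_1(I)\le1/P(I)$. With \eqref{eq:sum}, this proves the lemma for $C_1=2/\big((1-\rho)P(I)\big)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
On $\{S_n>nF'(z)\}$, identity \eqref{eq:LR} gives $L_n(\theta)\le e^{-n\KL(z,\theta)}L_n(z)$. Integrating over this event proves the probability bound.

On $\{S_n\le nF'(z)\}$, the same identity shows that $L_n(u)/L_n(z)$ is at least $e^{-n\KL(z,\theta)}$ for $u\in[\theta,z]$, and at most $e^{-n\KL(z,u)}$ for $u>x$. Since $\KL(z,u)\ge\KL(z,x)$ for $u>x$,
\[
\Pi_n(u>x)\le\frac{e^{-(n-1)\KL(z,x)}\int_{u>x}e^{-\KL(z,u)}\,\pi(du)}{e^{-n\KL(z,\theta)}\,\pi([\theta,z])}=:C_2e^{-n\kappa}.
\]
It remains to check that the integral is finite. As $F'(z)=\E_z[s(Y)]$, some observation $y$ with a proper posterior has $s(y)\ge F'(z)$. For $u>z$, identity \eqref{eq:LR} then gives $e^{-\KL(z,u)}\le p(y\mid u)/p(y\mid z)$, which is $\pi$-integrable.
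\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We have $W_T(x,\theta)\le1+\E[O_1]$. By \eqref{eq:odds} with $Q=\pi$ and $m=1$, this is finite as soon as $\rho_v$ and $\rho_w$ are $\pi$-integrable on $\{u\le x\}$. Both are at most $1$ there, so $\pi(u\le x)<\infty$ suffices. This applies to the Jeffreys densities $e^{u/2}/(1+e^u)$ and $e^{u/2}$ of the Bernoulli and Poisson families. In the Gaussian family, $F(u)=\sigma^2u^2/2$ and the Jeffreys prior is flat. Here $\rho_c(u)=e^{\sigma^2(\theta-c)(u-c)}$, which is integrable on $(-\infty,x]$.
\end{proof}

\section{Conclusions}

Asymptotic optimality of Thompson Sampling in an exponential family follows from the convexity of $F$, provided that the first reward of the best arm does not cause too long a delay. Condition \eqref{eq:cond} says exactly when this is so. The Jeffreys prior satisfies it in some standard families and violates it in others. In the latter, Theorem \ref{thm:main} also supplies a remedy: any proper prior with a positive continuous density makes TS asymptotically optimal, including for heavy-tailed Pareto and Weibull rewards. Our argument uses the ordering of the parameter space, and the results of \cite{HT,Lee} show that the choice of prior also needs care when there are several parameters.

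\appendix

\section{The Cost of the First Reward: Proof of the Negative Results}
\label{sec:neg}

We show that the delay measured by $W_T$ is paid in addition to the exploration required by the Lai-Robbins bound.

\begin{proposition}\label{prop:neg}
Suppose that TS is uniformly efficient for $K=2$, and let $x<\theta_2<\theta_1$ be points of $\Theta$. There is $\gamma>0$ such that, in the model $(\theta_1,\theta_2)$,
\[
\liminf_{T\to\infty}\frac{\E[N_2(T)]-\gamma W_T(x,\theta_1)}{\ln T}\ge\frac1{\KL(\theta_2,\theta_1)} .
\]
\end{proposition}

\begin{proof}
Let $q=\Pi_{1,1}(u>x)$ and $V=\prod_{n\ge1}\Pi_{2,n}(u>x)$. These variables are independent, and $q>0$. By Lemma \ref{lem:odds}, the odds $O_n$ of arm $2$ at level $x$ are almost surely summable. Thus $V=\prod_n(1+O_n)^{-1}>0$ almost surely, and $g:=\E[V]>0$.

Consider the event that $\theta_{1,t}\le x<\theta_{2,t}$ in each of the rounds $t=3,\dots,j+2$. On this event arm $2$ is drawn in all of these rounds. Given the two reward sequences, its probability is $(1-q)^j\prod_{n\le j}\Pi_{2,n}(u>x)\ge(1-q)^jV$. Writing $r_j=\E[(1-q)^j]$, we obtain
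\begin{equation}\label{eq:stuck}
\P(N_2(T)>j)\ge\P(N_1(j+2)=1)\ge g\,r_j\qquad(0\le j\le T-2).
\end{equation}
Let $\epsilon\in(0,1)$ and $\ell=\lfloor(1-\epsilon)\ln T/\KL(\theta_2,\theta_1)\rfloor$. Then
\[
\E[N_2(T)]=\sum_{j\ge0}\P(N_2(T)>j)\ge\ell\,\P(N_2(T)\ge\ell)+g\sum_{j=\ell}^{T-2}r_j .
\]
By \eqref{eq:lower}, the first term is $\ell-o(\ln T)$. For the second, dominated convergence gives $r_j\to0$, so $\sum_{j<\ell}r_j=o(\ln T)$. Also
\[
\sum_{j=0}^{T-1}r_j=\E\left[\frac{1-(1-q)^T}{q}\right]\ge\E\left[\frac{1-e^{-qT}}{q}\right]\ge\frac12W_T(x,\theta_1).
\]
Hence $\E[N_2(T)]\ge\ell+\frac g2W_T(x,\theta_1)-o(\ln T)$. Take $\gamma=g/2$ and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of the ``only if'' part of Theorem \ref{thm:main}(i)]
If \eqref{eq:opt} holds in every model, then TS is uniformly efficient. Given $x<\theta$, take $\theta_1=\theta$ and $\theta_2\in(x,\theta)$. By \eqref{eq:opt}, $\E[N_2(T)]/\ln T\to1/\KL(\theta_2,\theta_1)$. Proposition \ref{prop:neg} then forces $W_T(x,\theta)=o(\ln T)$.
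\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
In each of the three families, a function $Z$ of the reward has a Gamma distribution with known shape $k$ and unknown rate $\lambda$, and the Jeffreys prior is proportional to $d\lambda/\lambda$. Let $G$ be the distribution function of the Gamma law with shape $k$ and rate $1$. For each $x\in\Theta$ there is a constant $\beta>0$ such that $\pi(u>x\mid Y)=G(\beta Z)$:
\begin{itemize}
\item For Gamma rewards, $Z=Y$ and $\theta=-\lambda$. After one reward the posterior of $\lambda$ is Gamma with shape $k$ and rate $Z$, so $\beta=-x$.
\item For Weibull rewards with shape $d$, the same holds with $Z=Y^d$ and $k=1$.
\item For Pareto rewards with minimum $y_m$, we have $Z=\ln(Y/y_m)$, $k=1$ and $\theta=-\lambda-1$, where $\lambda>1$ so that the mean is finite. The posterior of $\lambda-1$ is exponential with rate $Z$, so $\beta=-x-2$.
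\end{itemize}
For $c,r>0$, a change of variables gives $G(cr)=c^k\int_0^rt^{k-1}e^{-ct}\,dt/\Gamma(k)$. Together with the monotonicity of $G$, this shows that $G(cr)/G(r)$ lies between $1$ and $c^k$. Thus $G(\beta Z)$ lies between two positive constant multiples of $U=G(\lambda Z)$, which is uniform on $(0,1)$. Since $\E[\min\{T,1/U\}]=1+\ln T$, there are constants $c_1,c_2>0$, depending on $x$ and $\theta$, such that
\[
c_1(1+\ln T)\le W_T(x,\theta)\le c_2(1+\ln T).
\]
The upper bound and Theorem \ref{thm:regret} show that TS is uniformly efficient. The lower bound and Proposition \ref{prop:neg} then give, whenever $\theta_2<\theta_1$,
\[
\liminf_{T\to\infty}\frac{\cR(T)}{\ln T}\ge\frac{\Delta_2}{\KL(\theta_2,\theta_1)}+\gamma c_1\Delta_2>c^* .\qedhere
\]
\end{proof}

\paragraph{Where the Original Argument Fails} The first lemma in Appendix D of \cite{KKM} bounds the probability of $j$ consecutive low samples from the best arm by $C^j$, for a deterministic $C<1$. These samples are independent only conditionally on the rewards, and averaging over the rewards can destroy the geometric decay. For exponential rewards with rate $\lambda_1$ we have $1-q=e^{-\beta Y_{1,1}}$, so that
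\[
r_j=\E\big[e^{-j\beta Y_{1,1}}\big]=\frac{\lambda_1}{\lambda_1+j\beta}.
\]
By \eqref{eq:stuck}, $\sum_t\P(N_1(t)=1)=\infty$. This contradicts the proposition in Section 3 of \cite{KKM}, which asserts that $\sum_t\P(N_{1,t}\le t^b)$ is finite for every $b\in(0,1)$.

\end{document}
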